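# Sell or Hold: How many scenarios are needed?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the sell or hold problem (SHP), $k$ of $n$ assets are sold over two stages, and the nonnegative second-stage prices are random. He, Ahmed and Nemhauser stated that the price distribution can always be aggregated into $2^n$ scenarios. We study how far this number can be lowered if the optimal revenue must be preserved for all first-stage prices. When no error is allowed and $k<n$, the worst-case number is exactly $\binom{n}{\min\{k-1,\lfloor n/2\rfloor\}}$. When a relative error $\epsilon$ is allowed, $O(\epsilon^{-2}\log^3(1/\epsilon))$ scenarios suffice for every distribution with finite mean, regardless of $n$ and $k$. An example with $k=3n/4$ and $n\ge\epsilon^{-2}$ needs $\Omega(\epsilon^{-2})$ scenarios, so the exponent 2 is tight. Neither reweighting nor averaging the original scenarios gives a bound independent of $n$ and $k$.

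## 1 Introduction

An investor must dispose of $k$ out of $n$ indivisible assets, some today at quoted prices and the rest next year at prices that are not yet known. Choosing today's sales to maximize the expected total revenue is the sell or hold problem (SHP) of He, Ahmed and Nemhauser [8]. The investor would like to replace the forecast of next year's prices by a short list of scenarios that gives the right optimal revenue whatever today's quotes are. We ask how short this list can be.

The number of scenarios governs the difficulty of SHP. The version with finitely many scenarios (DSHP) is NP-hard [8], even with three price values [5], but it is polynomially solvable when the number of scenarios is constant [8]; see also [7]. Zhou, Gu, Du and Sun [15] recently gave an efficient approximation scheme for DSHP, which works with the full scenario list. Section 3 of [8] states that $2^n$ scenarios always suffice. The argument there merges scenarios that order the prices in the same way, which by itself leaves up to $n!$ classes. We confirm the bound and replace it by the best possible one.

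General methods for shortening a scenario list include sampling [9], scenario reduction in a probability metric [13], averaging over a partition [14], and sparsification of sums of submodular functions [2, 12]. The sample size in [9] grows with the logarithm of the number of first-stage decisions, which here has order $k\log(en/k)$. Submodular sparsifiers, which preserve every function value, can need $\Omega(n)$ terms even under a cardinality constraint [2]. We know of no earlier relative-error bound for SHP that is independent of $n$ and $k$, and of no lower bound that allows arbitrary new scenarios.

One scenario is enough when $k=n$, since then only the expected prices matter. The general case is treated as follows. Section 2 rewrites SHP in terms of level sets. Section 3 finds the exact number of scenarios that each distribution needs when no error is allowed. Section 4 shows that independent fair $0$–$1$ prices with $k=3n/4$ need $\Omega(\min\{n,\epsilon^{-2}\})$ scenarios for relative error $\epsilon$. It also gives lower bounds for reweighting and averaging. Section 5 constructs $O(\epsilon^{-2}\log^3(1/\epsilon))$ scenarios for any distribution of nonnegative prices with finite mean. The worst case over all $n$ and $k$ is thus determined up to a factor $O(\log^3(1/\epsilon))$, which we leave open.

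## 2 A level-set formulation for SHP

Let $N=\{1,\dots,n\}$ and $1\le k\le n$. We write $y(A)=\sum_{i\in A}y_i$, $x^+=\max\{x,0\}$, and $\mathbf 1_A$ for the indicator vector of $A$. The first-stage prices are $r\in\mathbb R^n_+$. The second-stage prices $c\in\mathbb R^n_+$ have a distribution $\mu$ with finite mean. For $|S|\le k$, let $G_\mu(S)$ be the expected sum of the $k-|S|$ largest prices $c_i$ with $i\notin S$. This function is nonincreasing in $S$. The optimal revenue is
$$v_\mu(r)=\max\{r(S)+G_\mu(S): S\subseteq N,\ |S|\le k\}.$$
A distribution $\nu$ on $\mathbb R_+^n$ is *$\epsilon$-equivalent* to $\mu$ if
$$(1-\epsilon)v_\mu(r)\le v_\nu(r)\le(1+\epsilon)v_\mu(r)\qquad\text{for all } r\in\mathbb R^n_+ .$$
It is *equivalent* to $\mu$ if this holds with $\epsilon=0$. The *scenarios* of $\nu$ are its support points, which need not lie in the support of $\mu$.

The *level weights* of $\mu$ are
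$$w_A=\int_0^\infty \Pr\big[\{i:c_i>x\}=A\big]\,dx,\qquad \emptyset\ne A\subseteq N .$$
A *chain* is a family of nested sets. The level sets of one scenario form a chain. Part (a) of the next lemma is the standard integral formula for a weighted rank function.

**Lemma 1.** *(a) For $|S|\le k$,*
$$G_\mu(S)=\sum_A w_A\min\{k-|S|,\,|A\setminus S|\}. \tag{1}$$
*(b) Any nonnegative weights supported on a union of $m\ge1$ chains are the level weights of a distribution with at most $m$ scenarios.*

*Proof.* (a) The sum of the $\ell$ largest prices outside $S$ is $\int_0^\infty\min\{\ell,|\{i\notin S:c_i>x\}|\}\,dx$. Take expectations.

(b) Make the chains $\mathcal C_1,\dots,\mathcal C_m$ disjoint, and give probability $1/m$ to each vector $m\sum_{A\in\mathcal C_j}w_A\mathbf 1_A$. $\square$

We will use the terms of (1) in two other forms:
$$\min\{k-|S|,|A\setminus S|\}=k-|S|-(k-|A\cup S|)^+=|A\setminus S|-(|A\cup S|-k)^+. \tag{2}$$
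In particular, all sets with $|A|\ge k$ give the same term $k-|S|$.

## 3 Exact aggregation

Let $\mathcal P_\mu=\{A:1\le|A|<k,\ w_A>0\}$, ordered by inclusion. Its *width* is the size of its largest antichain.

**Theorem 1.** *Let $k<n$. The least number of scenarios in a distribution equivalent to $\mu$ is $\max\{1,\operatorname{width}(\mathcal P_\mu)\}$.*

*Proof.* Move the weight of all sets with $|A|\ge k$ to $N$. This does not change (1). By Dilworth's theorem [6], $\mathcal P_\mu$ is a union of $\operatorname{width}(\mathcal P_\mu)$ chains, and $N$ can be added to any chain. Lemma 1(b) gives the upper bound.

For the lower bound, we show that $v_\mu$ determines $\mathcal P_\mu$. For all large $x$ we have $v_\mu(x\mathbf 1_S)=x|S|+G_\mu(S)$, so $v_\mu$ determines $G_\mu$. Consider the matrix $M_{A,S}=(k-|A\cup S|)^+$, indexed by the sets of size less than $k$, including $\emptyset$. By (2),
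$$G_\mu(S)=\Big(\sum_A w_A\Big)M_{\emptyset,S}-\sum_{1\le|A|<k}w_AM_{A,S}.$$
It therefore suffices to prove that $M$ is nonsingular. We factor it as in Lindström [11]. By Möbius inversion, $(k-|B|)^+=\sum_{U\supseteq B}\lambda_U$ for all $B\subseteq N$. Here $\lambda_U=0$ if $|U|\ge k$, and for $|U|=u<k$,
$$\lambda_U=\sum_{j=0}^{k-u-1}(-1)^j\binom{n-u}{j}(k-u-j)=(-1)^{k-u-1}\binom{n-u-2}{k-u-1}.$$
The last equality holds because the sum is the coefficient of $x^{k-u-1}$ in $(1-x)^{n-u}(1-x)^{-2}$. Since $k<n$, these $\lambda_U$ are nonzero. Thus $M=Z\operatorname{diag}(\lambda)Z^T$, where $Z_{A,U}=1$ if $A\subseteq U$ and $Z_{A,U}=0$ otherwise. The matrix $Z$ is triangular with unit diagonal, so $M$ is nonsingular.

Hence $\mathcal P_\nu=\mathcal P_\mu$ for every equivalent $\nu$. Each scenario of $\nu$ supplies one chain, and a chain contains at most one member of an antichain. $\square$

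**Corollary 1.** *Let $k<n$. Every distribution is equivalent to one with at most $\binom{n}{\min\{k-1,\lfloor n/2\rfloor\}}$ scenarios. This many are necessary when the prices are independent and uniform on $\{0,1\}$.*

*Proof.* By the LYM inequality [6], an antichain of sets of size less than $k$ has at most $\max_{j<k}\binom nj$ members. In the example every $w_A$ is positive. $\square$

Remark: For DSHP, a minimum chain cover of $\mathcal P_\mu$ can be found by bipartite matching. A smallest equivalent distribution is therefore computable in polynomial time. It follows that the polynomial solvability of DSHP with a constant number of scenarios [8, Theorem 3] extends to all instances of constant width.

## 4 Lower bounds for approximate aggregation

In the *coin instance*, $n$ is a multiple of 4, $k=3n/4$, and the second-stage prices are independent and uniform on $\{0,1\}$.

### 4.1 Arbitrary scenarios

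We first pass from optimal values to the values of individual decisions.

**Lemma 2.** *If $\mu$ is supported on $[0,1]^n$ and $\nu$ is $\epsilon$-equivalent to $\mu$, then $|G_\nu(S)-G_\mu(S)|\le4\epsilon k$ whenever $|S|\le k$.*

*Proof.* The level weights of $\mu$ sum to at most 1. By (1), $G_\mu(S)\le k-|S|$, and deleting an element of $S$ raises $G_\mu$ by at most 1. So for $r=2\cdot\mathbf 1_S$ we have $v_\mu(r)=2|S|+G_\mu(S)\le2k$. It follows that
$$G_\nu(S)\le G_\mu(S)+2\epsilon k\qquad\text{for all } |S|\le k. \tag{3}$$
For the other direction, assume $\ell=k-|S|\ge1$, since otherwise both functions vanish. Some subset $S\setminus D$, with $D\subseteq S$, is optimal for $r$ under $\nu$. Hence
$$G_\nu(S\setminus D)\ge G_\mu(S)+2|D|-2\epsilon k.$$
Applying (3) to a set of $k-|D|$ assets disjoint from $D$ gives $\mathbb E_\nu[c(D)]\le|D|+2\epsilon k$.

In each scenario, take the best second-stage sale after $S\setminus D$, remove the assets of $D$, and keep the $\ell$ most expensive remaining assets. This shows that
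$$G_\nu(S)\ge\frac{\ell}{\ell+|D|}\big(G_\nu(S\setminus D)-\mathbb E_\nu[c(D)]\big)\ge\frac{\ell}{\ell+|D|}\big(G_\mu(S)+|D|-4\epsilon k\big).$$
Since $G_\mu(S)\le\ell$, the last expression is at least $G_\mu(S)-4\epsilon k$. $\square$

In the coin instance, $G_\mu(S)$ depends only on $|S|$, and its slope changes near $|S|=n/2$. This forces $\nu$ to put weight on level sets of size about $n/2$. If there are few scenarios, one decision can be correlated with these sets, and its value is then too small. The argument is in the spirit of lower bounds for approximating a ball by a zonotope [4].

**Theorem 2.** *For $0<\epsilon<1$, every distribution that is $\epsilon$-equivalent to the coin instance has $\Omega(\min\{n,\epsilon^{-2}\})$ scenarios.*

*Proof.* Let $\nu$ be such a distribution, with $m$ scenarios and level weights $w$. Put $\eta=\epsilon n+\sqrt n$ and $\delta=\lceil112\eta\rceil$. We prove that $n/\sqrt m=O(\eta)$. This is immediate if $\delta>n/8$, so assume $\delta\le n/8$.

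Let $g(\sigma)=\min\{k-\sigma,(n-\sigma)/2\}$. The number of unit prices outside $S$ in the coin instance has standard deviation at most $\sqrt n/2$. Together with Lemma 2, this gives
$$|G_\nu(S)-g(|S|)|\le3\eta. \tag{4}$$
Since $G_\nu(\emptyset)=v_\nu(0)\le n$, the sets with $|A|>n/8$ have total weight at most 8. Define
$$\Phi(\sigma)=\sum_Aw_A\min\{k-\sigma,(1-\sigma/n)|A|\}.$$
Fix an integer $0\le\sigma\le5n/8$, and average (1) over all $S$ of size $\sigma$. A set with $|A|\le n/8\le k-\sigma$ contributes exactly its term in $\Phi(\sigma)$. For any other set, $|A\setminus S|$ is hypergeometric with standard deviation at most $\sqrt n/2$. Hence
$$|\Phi(\sigma)-g(\sigma)|\le3\eta+4\sqrt n\le7\eta. \tag{5}$$
The rest of the proof has three steps. Two of them use the identity
$$2\min\{a,b\}-\min\{a,b+x\}-\min\{a,b-x\}=(|x|-|a-b|)^+. \tag{6}$$

(a) *Sets of size about $n/2$ have constant weight.* We have $2g(n/2)-g(n/2+\delta)-g(n/2-\delta)=\delta/2$. At $\sigma=n/2\pm\delta$, the minimum in $\Phi$ equals $\mp\delta+\min\{n/4,\ |A|/2\pm(1-|A|/n)\delta\}$. So (5) and (6) give
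$$\sum_Aw_A\Big(\big(1-\tfrac{|A|}{n}\big)\delta-\tfrac12\big||A|-\tfrac n2\big|\Big)^+\ge\frac\delta2-28\eta\ge\frac\delta4 .$$
Each positive part is at most $\delta$, and it vanishes outside the family $\mathcal A=\{A:||A|-n/2|<2\delta\}$. Sets in $\mathcal A$ have size greater than $n/8$. The weight of $\mathcal A$ therefore lies between $1/4$ and $8$.

(b) *Every bisection of $N$ nearly bisects these sets on average.* Let $z\in\{-1,1\}^n$ with $z(N)=0$, and let $S=\{i:z_i=1\}$. By (6),
$$2\Phi(n/2)-G_\nu(S)-G_\nu(N\setminus S)=\frac12\sum_Aw_A\Big(|z(A)|-\big||A|-\tfrac n2\big|\Big)^+ .$$
The left side is at most $20\eta$ by (4) and (5). Hence
$$\sum_{A\in\mathcal A}w_A|z(A)|\le40\eta+16\delta=O(\eta). \tag{7}$$

(c) *This requires many scenarios.* Let $W_j$ be the weight that scenario $j$ contributes to $\mathcal A$. Ignore scenarios with $W_j=0$. For each other scenario, choose one of its level sets $A_j\in\mathcal A$. Its other level sets in $\mathcal A$ are comparable with $A_j$ under inclusion, so they differ from $A_j$ in at most $4\delta$ elements.

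For independent uniform signs $\xi_j$, let $y=\sum_j\xi_jW_j(2\cdot\mathbf 1_{A_j}-\mathbf 1_N)$. By Khintchine's inequality and step (a),
$$\mathbb E|y_i|\ge\frac12\Big(\sum_jW_j^2\Big)^{1/2}\ge\frac1{8\sqrt m}.$$
Fix signs with $\|y\|_1\ge n/(8\sqrt m)$. Note that $|y(N)|\le32\delta$.

Let $z$ equal $1$ on the $n/2$ largest coordinates of $y$ and $-1$ on the others. If $x$ is a median of the coordinates, then $z^Ty=\sum_i|y_i-x|$ and $n|x|\le z^Ty+|y(N)|$. Thus $\|y\|_1\le2z^Ty+32\delta$. On the other hand, (7) gives
$$z^Ty\le2\sum_jW_j|z(A_j)|\le2\sum_{A\in\mathcal A}w_A\big(|z(A)|+4\delta\big)=O(\eta).$$
Therefore $n/\sqrt m=O(\eta)$. $\square$

### 4.2 Reweighted and averaged scenarios

The two usual ways of producing scenarios need many more.

**Proposition 1.** *Let $0<\epsilon\le1/8$.*

*(a) Let $k\ge2$ and $n\ge k/\epsilon$, and let $\mu$ be uniform on the $n$ unit vectors. Every $\epsilon$-equivalent distribution supported on these vectors has at least $(k-1)/(3\epsilon)$ scenarios.*

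*(b) Partition the scenarios of the coin instance into $m$ classes and replace each class by its conditional mean. If the result is $\epsilon$-equivalent to the coin instance, then $m\ge2^{\Omega(n)}$ as $n\to\infty$.*

*Proof.* (a) Let $\nu$ have probabilities $p_1,\dots,p_n$, of which $m$ are positive. Let $J$ index the $k-1$ largest. Set $r_j=p_j$ on $J$ and $r_j=0$ elsewhere. Then $v_\nu(r)=1$, while selling $J$ shows that $v_\mu(r)\ge p(J)+1-\epsilon$. Since $v_\mu(r)\le1/(1-\epsilon)\le1+2\epsilon$, we get $p(J)\le3\epsilon<1$. The claim follows from $p(J)\ge\min\{1,(k-1)/m\}$.

(b) Take $r=0$. Then $v_\mu(0)\ge(n-\sqrt n)/2$. Under the averaged distribution $\nu$, one set $Y_j$ of $k$ assets is sold throughout class $j$. By Hoeffding's maximal inequality [3],
$$v_\nu(0)\le\mathbb E_\mu\big[\max_jc(Y_j)\big]\le\frac{3n}8+\sqrt{\frac{k\ln m}{2}}.$$
This must be at least $7(n-\sqrt n)/16$, so $\ln m=\Omega(n)$. $\square$

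## 5 An algorithm with $O(\epsilon^{-2}\log^3(1/\epsilon))$ scenarios

Throughout this section, $\epsilon$ is below a suitable absolute constant, and all implied constants are absolute. Put
$$L=\ln(1/\epsilon),\qquad\gamma=\epsilon k,\qquad t=\lceil\gamma\rceil,\qquad s=t-1,\qquad\zeta=\epsilon/k .$$

### 5.1 Comparing two instances

For nonnegative weights $w$, let $G^w_\kappa$ be the right side of (1) with $\kappa$ in place of $k$, and let $v^w_\kappa$ be the corresponding optimal revenue. We omit the subscript when $\kappa=k$. Let
$$B^w(S)=\sum_{A:\,|A\cup S|>k-s}w_A$$
be the weight of the sets on which a limit of $k-s$ sales binds. At an optimal decision this weight can be large only if the revenue is large. We can therefore tolerate an error proportional to it.

**Lemma 3.** *Suppose that $G^w(\emptyset)\ge1/2$ and that*
$$G^w(S)\le G^{w'}(S)+O(\epsilon+\gamma B^w(S))\qquad\text{whenever }|S|\le k-t. \tag{8}$$
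*Then, for every $r\ge0$, every $S$ attaining $v^w_{k-s}(r)$ satisfies $r(S)+G^{w'}(S)\ge(1-O(\epsilon))v^w(r)$.*

*Proof.* Consider a decision $S$ with $\kappa$ sales in total, and let $\ell=\kappa-|S|$. If $S\ne\emptyset$, cancelling the cheapest first-stage sale costs at most $r(S)/|S|$. If $\ell>0$, cancelling the cheapest second-stage sale in every scenario costs at most $G^w_\kappa(S)/\ell$. One of these options costs at most a fraction $1/\kappa$ of the revenue. Repeating this $s$ times gives $v^w_{k-s}(r)\ge(1-\epsilon)v^w(r)$.

Now let $\kappa=k-s$ and let $S$ be optimal. If $|S|=\kappa$, then $r(S)=v^w_\kappa(r)$ and we are done. Otherwise $|S|\le k-t$.

Each set counted in $B^w(S)$ has $|A\setminus S|>\ell$. Hence $G^w_\kappa(S)\ge\ell B^w(S)$, and deleting any $i\in S$ raises $G^w_\kappa$ by at least $B^w(S)$. Optimality gives $r_i\ge B^w(S)$ for all $i\in S$. Thus $\kappa B^w(S)\le v_\kappa^w(r)$, and so $\gamma B^w(S)\le2\epsilon\,v^w(r)$. The claim follows from (8), $G^w\ge G^w_\kappa$, and $v^w(r)\ge1/2$. $\square$

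### 5.2 The construction

Let $w$ be the level weights of $\mu$. Move the weight of each set of size greater than $k$ to one of its $k$-element subsets, which leaves (1) unchanged. The case $w=0$ is trivial, so we may scale the prices so that $G^w(\emptyset)=\sum_Aw_A|A|=1$. Then $\pi(A)=w_A|A|$ is a probability distribution on sets. Let $b_i=\sum_{A\ni i}w_A$, so that $b(N)=1$.

Call $A$ *large* if $|A|>t$. Let $\theta(A)=1-\gamma/(2|A|)$ for large sets and $\theta(A)=0$ for the others. Let $m=\lceil C\epsilon^{-2}L^3\rceil$, where $C$ is a sufficiently large absolute constant.

By (2), $G^w$ is a linear function minus a penalty for exceeding the sales limit. We sample sets to reproduce the penalty. Shrinking their weights by $\theta$ leaves room to repair the linear part with new scenarios.

**Algorithm 1** Sample, shrink and refill

1. Draw $A_1,\dots,A_m$ independently from $\pi$, and give $A_j$ the weight $\theta(A_j)/(m|A_j|)$. Let $\hat b_i$ be the total weight of the drawn sets that contain $i$.
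2. Set $R_i=\min\{b_i-\hat b_i,\zeta\}$. Choose any set $J$ of $\lfloor R(N)^+/\zeta\rfloor$ assets, and put $d=b-\hat b-R+\zeta\mathbf 1_J$.
3. Split the support of $d$ into groups of $t$ assets, the last possibly smaller. For each group, add the level weights of the vector that equals $d$ on the group and $0$ elsewhere.
4. Return the sum $w'$ of all these weights.

The set $J$ exists because $R(N)\le n\zeta$, and $|J|\le1/\zeta$ because $R(N)\le1$. We have $d\ge0$, and $d_i>0$ only if $b_i>\zeta$ or $i\in J$. So there are at most $2/(\zeta t)+1\le2\epsilon^{-2}+1$ groups. By Lemma 1(b), $w'$ is realized by at most $m+2\epsilon^{-2}+1$ scenarios.

We first check the linear part.

**Lemma 4.** *With probability at least $0.8$, $|(b-\hat b-d)(N\setminus S)|\le4\epsilon$ for all $S$ with $|S|\le k$.*

*Proof.* Let $Y_i=\hat b_i-b_i$ and $\Lambda=m\gamma/2$. Then $\Lambda\zeta=m\epsilon^2/2\ge\max\{2,\ln(10/\epsilon)\}$.

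Fix $i$. The number $\hat b_i$ is the sample mean of $\xi(A)=\theta(A)\mathbf 1[i\in A]/|A|$. The choice of $\theta$ gives $\gamma\xi/2\le1$ and $\xi+\gamma\xi^2/2\le\mathbf 1[i\in A]/|A|$. The last function has mean $b_i$ under $\pi$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we obtain $\mathbb Ee^{\gamma\xi/2}\le e^{\gamma b_i/2}$. By independence,
$$\mathbb Ee^{\Lambda Y_i}\le1. \tag{9}$$

Since $\Lambda\zeta\ge2$, every real $Y$ satisfies
$$\Lambda(Y-\zeta)^+\le e^{-\Lambda\zeta}(e^{\Lambda Y}-1-\Lambda Y).$$
Indeed, the right side is nonnegative, and for $Y>\zeta$ it is at least $e^{\Lambda(Y-\zeta)}/2$. Taking expectations and using (9) gives $\mathbb E(Y_i-\zeta)^+\le e^{-\Lambda\zeta}b_i\le\epsilon b_i/10$. By Markov's inequality, $\sum_i(Y_i-\zeta)^+\le\epsilon$ with probability at least $0.9$.

Next, $R_i=\min\{-Y_i,\zeta\}\ge(1-e^{\Lambda Y_i})/\Lambda$, so $\mathbb ER(N)\ge0$ by (9). Redrawing one set changes $R(N)$ by at most $2/m$. By the Efron–Stein inequality [3], $R(N)$ has variance at most $2/m$. By Chebyshev's inequality, $R(N)\ge-\epsilon$ with probability at least $0.9$.

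Suppose that both events occur. The vector $b-\hat b-d=R-\zeta\mathbf 1_J$ has total in $[-\epsilon,\epsilon]$. If $|S|\le k$, then $-2\epsilon\le R(S)\le\epsilon$ and $\zeta|J\cap S|\le\epsilon$. Subtracting the sum over $S$ from the total proves the claim. $\square$

We now check the penalty. For a function $F$ of sets, write $\pi F$ for its mean under $\pi$ and $\hat\pi F=\frac1m\sum_jF(A_j)$. For $|S|\le k-t$, define
$$\alpha_S(A)=\frac{(|A\cup S|-k)^+}{|A|},\qquad\chi_S(A)=\frac{\mathbf 1[A\text{ is large and }|A\cup S|>k-s]}{|A|}.$$
Both functions vanish unless $A$ is large, and $\alpha_S\le1$.

A union bound over $S$ would bring back the dependence on $n$ and $k$. We avoid it by perturbing $\mathbf 1_S$ with Gaussian noise, as in PAC-Bayesian margin bounds [10], and by chaining over noise levels, as in [1].

**Lemma 5.** *With probability at least $0.9$, the inequality*
$$P\alpha_S\le P'\alpha_S+2\gamma P'\chi_S+\epsilon$$
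*holds for all $S$ with $|S|\le k-t$, both for $(P,P')=(\hat\pi,\pi)$ and for $(P,P')=(\pi,\hat\pi)$.*

*Proof.* There are three steps.

(a) *A cutoff function.* Let $\psi(x)=\big(\min\{2(x+s),\,x+\gamma\}\big)^+$. This function is nondecreasing and 2-Lipschitz. For an integer $u$ and $x\in[u-\gamma/2,u]$,
$$u^+\le\psi(x)\le u^++\gamma\,\mathbf 1[u>-s]. \tag{10}$$
The upper bound is immediate. For the lower bound, $u\ge1$ implies $u+s\ge t\ge\gamma$, so $2(x+s)\ge u$. Also $x+\gamma\ge u$.

(b) *A telescoping sum.* Let $K=\sqrt{6L}$ and $T=\lceil\log_2(8K/\epsilon)\rceil$. For a large set $A$ and $0\le q\le T$, put
$$\tau_q=\tau_q(A)=K2^{-q}\sqrt{k|A|}.$$
Let $q(A)$ be the least $q$ with $\tau_q\le\gamma/8$. Then $1\le q(A)\le T$, and $\tau_q>\gamma/16$ for all $q\le q(A)$.

Given a number $\bar\ell$ and vectors $y_0,\dots,y_T\in\mathbb R^n$, let
$$\varphi_0(A)=0,\qquad\varphi_q(A)=\psi\big(|A|-\bar\ell-y_q(A)-\tau_q\big)\quad(q\ge1).$$
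For large $A$ and $1\le q\le q(A)$, obtain $F_q(A)$ by truncating $\varphi_q(A)-\varphi_{q-1}(A)$ to $[-8\tau_q,8\tau_q]$ and dividing by $|A|$. In all other cases let $F_q(A)=0$. The function $F_q$ depends only on $\bar\ell$, $y_{q-1}$ and $y_q$.

Set $\lambda_q=4^q\epsilon/(256K^2T)$. Since $8\tau_q/|A|=8K^24^{-q}k/\tau_q$ and large sets have $|A|>\epsilon k$, we always have
$$\lambda_q|F_q|\le\frac12,\qquad\sum_q\lambda_qF_q(A)^2\le\frac{\gamma}{4|A|},\qquad\sum_q|F_q|\le\frac{8K}{\sqrt\epsilon}. \tag{11}$$

Now fix $S$. Let $\bar\ell$ be $k-|S|$ rounded up to a multiple of $\gamma/4$; it has at most $\lceil4/\epsilon\rceil$ possible values. Let $y_q=\mathbf 1_S+2^{-q}\sqrt k\,g_q$, where the $g_q$ are independent standard Gaussian vectors. Write $\mathbb E_S$ for expectation over these $y_q$.

Fix a large set $A$. Let $u=|A\cup S|-k$ and $\bar u=|A\setminus S|-\bar\ell\in[u-\gamma/4,u]$. With probability at least $1-2T\epsilon^3$, we have $|y_q(A)-|A\cap S||\le\tau_q$ for all $q\ge1$. On this event,
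$$\psi(\bar u)-4\tau_q\le\varphi_q(A)\le\psi(\bar u)\qquad(q\ge1).$$
This also holds for $q=0$, since $\psi(\bar u)\le2(u+s)^+\le2|A|\le4\tau_0$. So no truncation takes place, and $\sum_qF_q(A)=\varphi_{q(A)}(A)/|A|$. The argument of $\psi$ in $\varphi_{q(A)}(A)$ lies in $[u-\gamma/2,u]$, so (10) applies. If $u\le-s$, then all $F_q(A)$ vanish on this event.

Off the event we use (11). Let $\beta=2T\epsilon^3(1+8K/\sqrt\epsilon)$, which is at most $\epsilon/4$ for small $\epsilon$. We obtain the following inequalities, pointwise in $A$:
$$\alpha_S-\beta\le\mathbb E_S\sum_qF_q\le\alpha_S+\gamma\chi_S+\beta,\qquad\mathbb E_S\sum_q\lambda_qF_q^2\le\frac\gamma4\chi_S+\beta. \tag{12}$$

(c) *A bound for all $S$ at once.* Let
$$X_q=\lambda_qm\big(PF_q-P'F_q-\lambda_qP'F_q^2\big).$$
For fixed $\bar\ell,y_{q-1},y_q$, the expectation of $e^{X_q}$ over the sample is at most 1. For $P=\hat\pi$ this follows from $e^x\le1+x+x^2$ with $x=\lambda_qF_q(A_j)$. For $P=\pi$ it follows from $e^{x-x^2}\le1+x$ with $x=-\lambda_qF_q(A_j)$. Both inequalities hold for $|x|\le1/2$, which is ensured by (11).

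Let $\rho_S$ be the law of $(y_{q-1},y_q)$ under $\mathbb E_S$, and let $H=20T\lceil4/\epsilon\rceil$. By Markov's inequality and a union bound, with probability at least $0.9$ the sample satisfies $\int e^{X_q}d\rho_\emptyset\le H$ for every $q$, every possible $\bar\ell$, and both choices of $(P,P')$. Fix such a sample.

The relative entropy of the two Gaussian laws is
$$\mathrm{KL}(\rho_S\|\rho_\emptyset)=\frac{|S|(4^{q-1}+4^q)}{2k}\le4^q.$$
The variational inequality $\int X\,d\rho\le\mathrm{KL}(\rho\|\rho')+\ln\int e^Xd\rho'$ (see [3]) now gives $\mathbb E_SX_q\le4^q+\ln H$ for every $S$. Divide by $\lambda_qm$ and sum over $q$:
$$\mathbb E_S\sum_q\big(PF_q-P'F_q-\lambda_qP'F_q^2\big)\le\frac{256K^2T(T+\ln H)}{\epsilon m}=O\Big(\frac{L^3}{\epsilon m}\Big).$$
The right side is at most $\epsilon/4$ when $C$ is large. By (12),
$$P\alpha_S\le P'\alpha_S+\tfrac54\gamma P'\chi_S+3\beta+\epsilon/4,$$
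which proves the lemma. $\square$

**Theorem 3.** *Let $1\le k\le n$ and $0<\epsilon\le1/2$. Every distribution $\mu$ on $\mathbb R^n_+$ with finite mean has an $\epsilon$-equivalent distribution $\nu$ with $O(\epsilon^{-2}\log^3(1/\epsilon))$ scenarios and the following further property. There is an integer $k'\in[(1-\epsilon)k,k]$ such that, for every $r\ge0$, every optimal first-stage decision $S$ for selling $k'$ assets under $\nu$ satisfies*
$$r(S)+G_\mu(S)\ge(1-\epsilon)v_\mu(r).$$
*For DSHP, such a $\nu$ can be found with probability at least $2/3$ in time polynomial in the input size and $1/\epsilon$.*

*Proof.* It suffices to obtain error $O(\epsilon)$ for small $\epsilon$, since we can then divide $\epsilon$ by a constant. With probability at least $0.7$, the conclusions of Lemmas 4 and 5 both hold.

Let $|S|\le k-t$. The sets added in step 3 of Algorithm 1 have at most $t$ elements, so they satisfy $|A\cup S|\le k$. By (2),
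$$G^w(S)=b(N\setminus S)-\pi\alpha_S,\qquad G^{w'}(S)=(\hat b+d)(N\setminus S)-\hat\pi(\theta\alpha_S).$$
Since $\theta\le1$ and $\pi\chi_S\le B^w(S)$, the two lemmas give
$$G^w(S)-G^{w'}(S)\le4\epsilon+\hat\pi\alpha_S-\pi\alpha_S\le5\epsilon+2\gamma B^w(S).$$
For the reverse inequality, note that $(1-\theta)\alpha_S\le\gamma\chi_S/2$. Also $\theta\ge1/2$ on large sets, so $\hat\pi\chi_S\le2B^{w'}(S)$. Hence
$$G^{w'}(S)-G^w(S)\le4\epsilon+\pi\alpha_S-\hat\pi\alpha_S+\tfrac\gamma2\hat\pi\chi_S\le5\epsilon+5\gamma B^{w'}(S).$$
Finally, $G^w(\emptyset)=1$ and $G^{w'}(\emptyset)\ge1-4\epsilon\ge1/2$.

Lemma 3 therefore applies to both $(w,w')$ and $(w',w)$. The first application gives $v^{w'}(r)\ge(1-O(\epsilon))v^w(r)$ for all $r\ge0$. The second gives $v^w(r)\ge(1-O(\epsilon))v^{w'}(r)$ and, together with the first, the statement about decisions with $k'=k-s$.

The scenarios were counted after Algorithm 1. For DSHP, the level weights are obtained by sorting each input scenario, so the algorithm runs in polynomial time. $\square$

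**Corollary 2.** *For $0<\epsilon\le1/2$, let $m(\epsilon)$ be the least number such that, for all $n$ and $k$, every distribution of nonnegative prices with finite mean has an $\epsilon$-equivalent distribution with at most $m(\epsilon)$ scenarios. Then $m(\epsilon)=\Omega(\epsilon^{-2})$ and $m(\epsilon)=O(\epsilon^{-2}\log^3(1/\epsilon))$.*

*Proof.* Apply Theorem 2 with $n\ge\epsilon^{-2}$, and Theorem 3. $\square$
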